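# Sparse Random Features as a Counter: Pruning Can Forfeit the Smoothness of the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the Sparse Random Features algorithm of Yen et al. benefits from a smooth kernel. The algorithm draws features, solves an $\ell_1$-regularized problem and prunes the features of zero weight. It comes within $O(1/D)$ of the kernel method after $D$ draws. Without pruning, much faster rates are known when the eigenvalues of the kernel decay quickly. We show that pruning can remove essentially all of this gain. For every $\delta>0$ we construct one feature distribution whose worst-case error is at most $\exp(-D^c)$ without pruning and at least $D^{-1-\delta}$ with it. The lower bound comes from problems with only polylogarithmically many features and data points, and it extends to batches of features. The original rate is therefore tight for the algorithm even where the sampled features permit a far better one.

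## 1 Introduction

Random Features [2] replaces a kernel machine by a linear model on $D$ sampled basis functions. To keep the model small, Yen, Lin, Lin, Ravikumar and Dhillon [1] add an $\ell_1$ penalty and discard, after each batch, every feature of zero weight. They prove that the objective comes within $O(1/D)$ of a benchmark set by the kernel method.

Later work showed that $1/D$ is often pessimistic when all features are kept. Bach [3] bounds the approximation error through the degrees of freedom of the kernel, and Rudi and Rosasco [4] derive related learning rates. For very smooth kernels, the approximation error falls faster than every power of $D$. Sparse expansions have also been analyzed in [5, 6], but there all features are drawn before any is removed.

One might expect the algorithm of [1] to inherit the fast rates. It re-optimizes every weight exactly, pruning never changes the current predictor, and a discarded feature can be drawn again. Moreover, the usual lower bounds show that the target is far from the span of the sampled features [3], and this obstruction disappears for a smooth kernel.

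In this paper, we show that the expectation is false. We construct a problem with $\mathrm{polylog}(T)$ features that is solved exactly in $\mathrm{polylog}(T)$ iterations without pruning. With pruning, the training loss after $T$ iterations is still almost that of the zero predictor, and its size matches the upper bound of [1] up to a factor $T^{\delta}$.

The closest earlier results concern pivoting. Friedmann, Hansen and Zwick [7] proved a superpolynomial lower bound for the simplex method with random entering variables. De Loera, Haddock and Rademacher [8] gave an exponential bound for Wolfe's minimum-norm-point method, and Disser and Mosis [9] transferred simplex lower bounds, including randomized ones, to that method. These results count steps until exact termination. We determine the exponent at which the error decreases, which requires the numerical range of the instance to be almost as small as the number of steps. We borrow from [7] the idea of controlling a counter by resettable delays of graded lengths.

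## 2 Problem Setup

We use the square loss on data $\{(x_n,y_n)\}_{n=1}^N$ with $|y_n|\le1$:
$$Loss(f)=\frac1{2N}\sum_{n=1}^N\big(f(x_n)-y_n\big)^2 .$$

### 2.1 Kernel and Feature Map

A distribution $p$ over features $|\phi_h|\le1$ defines the kernel $k(x,x')=E_p[\phi_h(x)\phi_h(x')]$. Its Hilbert space $\mathcal H$ consists of the functions $f=\int\psi(h)\phi_h\,dp(h)$, and $\|f\|_{\mathcal H}$ is the least value of $\|\psi\|_{L^2(p)}$ over such representations. For finitely supported weights $w$, the objective and the kernel benchmark are
$$F(w)=\lambda\|w\|_1+Loss(f_w),\qquad f_w=\sum_hw_h\phi_h,\qquad J(f)=\lambda\|f\|_{\mathcal H}+Loss(f).$$
The Cauchy–Schwarz inequality gives $\inf F\le J(f)$.

### 2.2 Random Features with and without Pruning

**Algorithm 1** (Sparse Random Features [1]). Start from $w^0=0$. For $t=1,\dots,T$:

1. Draw a batch of $R$ independent features from $p$.
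2. Let the working set $W_t$ be the union of the batch and the support of $w^{t-1}$.
3. Let $w^t$ be any minimizer of $F$ supported in $W_t$.

The *unpruned* variant takes $W_t$ to be all features drawn so far. With $D=RT$, the analysis of [1, Section 3.1] gives
$$E[F(w^T)]\le J(f)+O(1/D)\qquad\text{whenever }\|f\|_{\mathcal H}\le1. \tag{1}$$

## 3 Sparse Random Features as a Counter

In our instance, almost all of the loss can be removed by a *signal chain* of features, but only if the whole chain is in the working set at once. A partial chain grows from one of its two ends. A *relay* chooses the end, and each time it switches, the partial chain is pruned. The relay is driven by a *counter*, whose digits are themselves chains. Pruning erases the low digits whenever they are out of use, so the counter runs for a long time on few features.

Fix $\delta\in(0,1]$ and let $T$ be sufficiently large in terms of $\delta$. Constants in $O(\cdot)$ are absolute in the construction and in the proofs of the lemmas. Put
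$$m=\lceil(\log T)^{3/\delta}\rceil,\quad I=\Big\lceil\frac{\log 2T}{\log m}\Big\rceil,\quad P=2mI,\quad L=\lceil2000P\log T\rceil .$$
There is one feature for each of the following variables:

- for each level $1\le i\le I$ and digit $1\le j\le2m$, a counter chain $a_{ij,1},\dots,a_{ij,k_{ij}}\ge0$ of length $k_{ij}=(2m(i-1)+j)L$;
- two relay variables $A,B\ge0$;
- a signal chain $b_1,\dots,b_{k_*}\in\mathbb R$ of length $k_*=4PL$.

Let $M$ be the number of variables, so $(\log T)^2\le M\le(\log T)^C$ for some $C=C(\delta)$. Each feature has probability $1/(MR)$. The remaining probability, which is zero when $R=1$, goes to the zero function. Set
$$\alpha=\frac1{100I},\quad\alpha_j=\alpha\Big(2-\frac j{2m}\Big),\quad Q=\frac{4m}\alpha,\quad K_i=M^{20}Q^i,\quad S=\sqrt{K_I},\quad Y=M^6S .$$
Note that $I$, $1/\alpha$ and $Q$ are at most $M$. With $s_{I+1}=1$ and $s_0=u_0=0$, define the affine functions
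$$z_{ij}=\frac{a_{ij,1}}{K_i},\qquad s_i=\sum_{j\text{ odd}}z_{ij},\qquad u_i=s_{i+1}-\sum_jz_{ij},$$
$$\sigma_i=\frac\alpha2+4\sum_{q=0}^i(-1)^{i-q}(s_{q+1}-s_q).$$
One may read $z$ as a unit flow entering at level $I$. An odd digit passes the flow down, an even digit stops it, and larger digits are cheaper. The sign of $\sigma_i$ records the parity of the level where the flow stops.

We first study the auxiliary objective
$$\begin{aligned}\Psi={}&\Gamma(z)+\frac12\sum_{i,j}\sum_{l<k_{ij}}(a_{ij,l}-a_{ij,l+1}-\sigma_i)^2\\&+\frac{S^2}2(A+B-1)^2+\frac{M^2}2(A-B-\sigma_I)^2\\&+\frac12\sum_{l<k_*}(b_l-b_{l+1}+B)^2+\frac12\Big(\frac{b_1}Y-Y\Big)^2+\frac{\|b\|_1}S,\end{aligned}\tag{2}$$
where
$$\Gamma(z)=\sum_{i=1}^IK_i\Big(\frac{u_i^2}2+\sum_j\alpha_jz_{ij}\Big).$$

### 3.1 Convergence Analysis

The analysis has two parts. Lemmas 1 and 2 describe the solution on a fixed working set. Lemma 3 and Theorem 1 then follow the working set through time. The lemmas and corollaries are proved in the appendix.

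A chain is *complete* in a working set $W$ if all its variables belong to $W$. We read the *digits* $j_I,\dots,j_1$ of $W$ from the top. If all higher digits are odd, $j_i$ is the largest $j$ for which chain $(i,j)$ is complete, or $0$ if there is none. Otherwise $j_i=0$.

The *pointer* $i^*$ is the highest level with an even digit, or $0$ if all digits are odd. Levels $i\ge i^*$ are *open*, and the others are *closed*. On an open level, chain $(i,j)$ is *current* if $j=j_i$ and *pending* if $j>j_i$. Prefixes and suffixes of a chain may be empty.

**Lemma 1 (Supports).** *Suppose the signal chain is not complete in $W$. Every minimizer of $\Psi$ supported in $W$ has the following properties.*

*(a) All variables of current chains are positive.*

*(b) All variables on closed levels are zero.*

*(c) The support of a pending chain on level $i$ is its longest prefix contained in $W$ if $i-i^*$ is even, and its longest such suffix otherwise.*

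*(d) If $I-i^*$ is even and $A\in W$, then $B=0$. If $I-i^*$ is odd and $B\in W$, then $B>0$.*

*(e) The support of $b$ is a prefix if $B=0$ and a suffix if $B>0$. Also $|b_1|\le6M$.*

*(f) The partial derivative of $\Psi$ in each nonnegative variable of $W$ is at most $M^4$.*

The next lemma removes the sign constraints and unequal costs of (2). We normalize the labels later.

**Lemma 2 (Realization).** *There are $N\le M$ data points, labels $y$ and features bounded by $1$ with the following properties for $\lambda=1/(NS)$.*

*(a) If the signal chain is not complete in $W$, every minimizer of $F$ on $W$ is a minimizer of $\Psi$ on $W$, after a fixed positive rescaling of the coordinates other than $b$.*

*(b) One point has label $Y$ and prediction $b_1/Y$. The other labels have sum of squares $O(M^{10}S^2)$.*

*(c) Setting every $b_l=Y^2$ and all other weights to zero predicts $Y$ at that point and $0$ elsewhere.*

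A *sweep* of a chain starts at a given batch and a given end, with nothing collected. In each batch it extends the collected run through as many consecutive variables as the batch contains. Its *duration* is the number of batches needed to collect the whole chain. Sweeps depend only on the draws, which we continue indefinitely. Let $\pi\in[1/(2M),1/M]$ be the probability that a batch contains a given feature.

**Lemma 3 (Timing).** *With probability at least $1-1/T$, both statements below hold for every starting batch $t\le T$.*

*(a) Every sweep of a chain of length $k$ has duration $\tau$ with $|\pi\tau-k|<L/2$.*

*(b) Both $A$ and $B$ occur in the $\lceil L/(4\pi)\rceil$ batches starting at $t$.*

**Theorem 1 (Lower Bound).** *For every $\delta\in(0,1]$ there is $C$ such that the following holds for all large $T$ and all $1\le R\le T$. There is an instance with $M$ nonzero features, each of probability $1/(MR)$, and $N\le M$ data points, where $(\log T)^2\le M\le(\log T)^C$. It has a parameter $\lambda>0$ and a function $f$ with $\|f\|_{\mathcal H}\le1$ such that*
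$$\epsilon:=F(0)\ge\frac1{RT^{1+\delta}},\qquad J(f)\le\lambda+Loss(f)\le\frac\epsilon M .$$
*With probability at least $1-1/T$, Algorithm 1 satisfies*
$$Loss(f_{w^t})\ge\Big(1-\frac1M\Big)\epsilon\qquad\text{for all }t\le T .$$

*Proof.* Take the instance of Lemma 2 and assume the event of Lemma 3. In particular, no single batch up to $T$ contains a whole chain. Let $t^*$ be the first iteration at which the signal chain is complete. Lemma 1 applies to all earlier iterations. A *phase* is a maximal interval of these iterations, up to $T$, on which the digits are constant.

**The counter advances one step at a time.** We claim that during a phase starting at $t_0$, the support of each pending chain is the run collected by a sweep started at batch $t_0$, from the end specified in Lemma 1(c). At $t_0=1$ this holds because the initial support is empty, and all digits are zero.

Suppose it holds at the start of a phase. Current chains stay complete by Lemma 1(a). The digits therefore stay fixed, and pending chains follow their sweeps, until a pending chain becomes complete. Chain lengths differ by at least $L$. By Lemma 3(a), the shortest pending chain finishes strictly first. There are two cases.

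- If $i^*\ge1$ and $j_{i^*}<2m$, the digit $j_{i^*}$ increases by one and becomes odd. Lower chains were empty by Lemma 1(b), and one batch cannot complete them. The lower digits remain zero and the pointer decreases by one.
- Otherwise $j_{i^*+1}$ increases by one and becomes even. The lower digits become zero and the pointer increases by one.

Consider a chain that is pending after this step. If its level was closed, its old support was empty. If its level was open, it was already pending, and the change of parity reverses its growing end. Its old and new supports are then runs from opposite ends of a chain that is incomplete in the working set, so they are disjoint. In both cases the new support comes entirely from the present batch. This proves the claim for the next phase.

Each step is the lexicographic successor among strings in which all digits below an even digit are zero. There are at least $m^I\ge2T$ such strings, so a pending chain always exists. Every phase has fewer than
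$$\Lambda=(P+\tfrac12)L/\pi$$
iterations. Every phase that ends in a counter step has more than $L/(2\pi)-1$ iterations.

**The signal chain is never completed.** By Lemmas 3(b) and 1(d), any two consecutive finished phases contain both an iteration with $B=0$ and one with $B>0$.

Suppose $t^*\le T$. Let $t',\dots,t^*-1$ be the longest final interval on which the truth value of $B=0$ is constant. At $t'$, the support of $b$ comes entirely from batch $t'$. This is clear if $t'=1$, and otherwise follows from Lemma 1(e) and the disjointness argument above. By Lemma 1(e) again, the support then stays inside the run collected by a sweep started at $t'$.

That sweep finishes by $t^*$, so
$$t^*-t'>\frac{4PL-L/2}{\pi}-1>3\Lambda .$$
The interval thus contains two consecutive finished phases, a contradiction. Hence $t^*>T$, and Lemmas 1(e) and 2(b) give, for all $t\le T$,
$$N\,Loss(f_{w^t})\ge\frac{Y^2}2-6M,\qquad NF(0)=\frac{Y^2}2\big(1+O(M^{-2})\big).\tag{3}$$

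**Normalization.** Let $f$ be the predictor in Lemma 2(c). Its density $\psi$ with respect to $p$ has $\|\psi\|^2=k_*MRY^4\le M^2RY^4$. Since $S^2\ge M^{20}T\ge M^{20}R$,
$$N\big(\lambda\|\psi\|+Loss(f)\big)\le M^{-9}Y^2+O(M^{-2}Y^2).\tag{4}$$
Divide $y$, $\lambda$ and $f$ by $\|\psi\|$. This preserves all supports, divides the objective by $\|\psi\|^2$, and gives $|y_n|\le1$ and $\|f\|_{\mathcal H}\le1$. The two bounds relative to $\epsilon$ follow from (3) and (4).

Finally,
$$\epsilon\ge\frac1{2M^3RY^2}=\frac1{2RM^{35}Q^I}.$$
For large $T$ we have $400I\le\log T$, and hence
$$Q^I=m^I(400I)^I\le2Tm\,(\log T)\,(2T)^{\delta/3}.$$
Since $m$ and $M$ are polylogarithmic in $T$, we obtain $\epsilon\ge1/(RT^{1+\delta})$. □

Thus $E[F(w^T)]-J(f)\ge1/(2DT^\delta)$, which matches (1) up to a factor $O(T^\delta)$. The following corollaries show that pruning is the cause.

**Corollary 1 (No Pruning).** *On the same instance, with probability at least $1-1/T$, the unpruned variant attains $\min F\le\epsilon/M$ within $\lceil2M\log T\rceil$ iterations. So does one iteration of Algorithm 1 with batch size $\lceil2MR\log T\rceil$.*

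For a fixed feature distribution and $R=1$, let $\Delta(D)$ be the supremum of $E[F(w^D)]-J(f)$ over training sets, $\lambda>0$ and $\|f\|_{\mathcal H}\le1$.

**Corollary 2 (One Kernel).** *For every $\delta\in(0,1]$ there are a feature distribution and $c>0$ such that, for all large $D$,*
$$\Delta_{\rm unpruned}(D)\le\exp(-D^c),\qquad\Delta_{\rm pruned}(D)\ge D^{-1-\delta}.$$

### 3.2 Relation to the Kernel Method

Let $\Sigma$ be the integral operator of the kernel, and let $d(\mu)=\sup_h\langle\phi_h,(\Sigma+\mu)^{-1}\phi_h\rangle$. Bach [3] shows that order $d(\mu)\log d(\mu)$ features approximate the unit ball of $\mathcal H$ to squared error $O(\mu)$, with weights of bounded $\ell_1$-norm. Algorithm 1 inherits the resulting objective bound when a single batch is this large, because $F(w^t)$ never increases.

In Theorem 1 the kernel has rank at most $M$, and $d(\mu)\le MR$ for every $\mu>0$. A batch that falls short of Bach's size by only a polylogarithmic factor in $T$ can therefore lose the spectral guarantee for $T$ iterations. Many small batches do not substitute for one large batch.

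### 3.3 Relation to Pivoting Methods

With $R=1$, Algorithm 1 is an active-set method with a random entering variable, like those in [7, 9]. A long run of such a method does not by itself imply a slow rate, since the remaining error may be extremely small relative to the norm of the reference solution.

Two properties of our construction give the sharp exponent. Each level multiplies the running time by at least $m$ but the numerical range by only $400mI$, which is a slightly larger power of $m$. The relay then lets this counter, which accounts for a vanishing fraction of the objective, hold back almost all of the loss.

## 4 Discussion

Our result is a worst-case statement with large constants, and we report no experiments. The features are designed for the proof. In Corollary 2 the kernel is fixed, but the training set and $\lambda$ depend on $D$. It remains open whether pruning slows the algorithm for Gaussian or Laplacian Fourier features, and whether the factor $T^\delta$ can be reduced to a constant.

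# Appendix

## A Proof of Lemma 1

**Step 1: an ideal flow.** Put $u_i^\circ=0$ on closed levels and $u_0^\circ=0$. On levels with $j_i>0$, put
$$u_i^\circ=\alpha_{j_i}+u_{i-1}^\circ/Q.$$
If $i^*\ge1$ and $j_{i^*}=0$, choose $u_{i^*}^\circ\in[0,1]$ so that $\sum_iu_i^\circ=1$. This is possible by continuity, since every other $u_i^\circ$ lies in $[0,3\alpha]$.

On current chains set
$$z_{ij_i}^\circ=1-\sum_{q\ge i}u_q^\circ\ge0.97,$$
and set all other $z^\circ_{ij}$ to zero. Then $u_i(z^\circ)=u_i^\circ$ for all $i$.

The differences $s_{q+1}^\circ-s_q^\circ$, $0\le q\le I$, are nonnegative and sum to one. They vanish for $q<i^*$, and the one at $q=i^*$ is at least $0.97$. Consequently
$$\sigma_i^\circ=\alpha/2\ \text{ on closed levels},\qquad3.7\le(-1)^{i-i^*}\sigma_i^\circ\le5\ \text{ on open levels}.\tag{5}$$

The normalized gradient of $\Gamma$ at $z^\circ$ is
$$g_{ij}^\circ=\frac1{K_i}\frac{\partial\Gamma}{\partial z_{ij}}=-u_i^\circ+\alpha_j+\mathbf 1_{j\text{ odd}}\frac{u_{i-1}^\circ}Q\in[-1,1].$$
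It is zero on current chains and at least $\alpha$ on closed levels. For $j<j_i$ it is at least $\alpha/(2m)-1/Q=1/Q$. So $g_{ij}^\circ\ge1/Q$ for every complete chain that is not current.

**Step 2: the minimizer is close to the ideal flow.** Form a comparison point by giving every variable of chain $(i,j)$ the value $K_iz^\circ_{ij}$, setting $b=0$, and setting one available relay variable to $1$. If $W$ contains neither relay variable, the first relay term of (2) is constant, and we omit it throughout this step. The comparison point has value at most $\Gamma(z^\circ)+Y^2/2+O(M^2)$.

At a minimizer, let $\mathcal E$ be the Euclidean norm of the vector consisting of:

- all $\sqrt{K_i}(u_i-u_i^\circ)$;
- all chain residuals $a_{ij,l}-a_{ij,l+1}-\sigma_i$ and $b_l-b_{l+1}+B$;
- the relay residuals $S(A+B-1)$ and $M(A-B-\sigma_I)$.

Expand $\Gamma$ about $z^\circ$, and use $\frac12(b_1/Y-Y)^2\ge Y^2/2-|b_1|$. Comparing objective values gives
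$$\frac{\mathcal E^2}2+\sum_{i,j}g_{ij}^\circ a_{ij,1}-|b_1|\le O(M^2).\tag{6}$$

Since $0\le s_i\le s_{i+1}-u_i$, we have $s_i\le2+\mathcal E$, and so $|\sigma_i|=O(M)(1+\mathcal E)$. Also $B\le1+\mathcal E$. An incomplete chain has a zero variable. Summing consecutive differences from that variable gives
$$|b_1|+\sum_{(i,j)\text{ incomplete}}a_{ij,1}=O(M^2)(1+\mathcal E).$$
Complete chains have $g_{ij}^\circ\ge0$, so (6) yields $\mathcal E=O(M^2)$. It then also yields $\sum a_{ij,1}=O(M^5)$, where the sum is over all chains that are not current.

It follows that $|u_i-u_i^\circ|=O(M^{-8})$, and the non-current $z_{ij}$ sum to $O(M^{-15})$. Apply $\sum_jz_{ij}=s_{i+1}-u_i$ from the top level downward. This shows that all $z_{ij}$ and $s_i$ are within $O(M^{-7})$ of their ideal values.

Let $g_{ij}$ be $K_i^{-1}$ times the derivative of (2) in $z_{ij}$, with the explicit occurrences of $a$ held fixed. Since $|\partial\sigma_q/\partial z_{ij}|\le8$, the terms outside $\Gamma$ contribute $O(M\mathcal E/K_i)$ to it. Hence
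$$|\sigma_i-\sigma_i^\circ|+|g_{ij}-g_{ij}^\circ|=O(M^{-6}).\tag{7}$$

**Step 3: counter chains.** A current chain has first variable at least $0.9K_i$ and consecutive differences $O(M^2)$. This proves (a).

For any counter chain, drop the indices $i,j$ and freeze $g$ and $\sigma$ at their values at the minimizer. The optimality conditions for its variables are exactly those of the convex problem
$$\min\ \frac12\sum_{l<k}(a_l-a_{l+1})^2+(g-\sigma)a_1+\sigma a_k\quad\text{over }a\ge0\text{ supported in }W.\tag{8}$$
On a closed level, (5) and (7) give $0<\sigma<g$. The only minimizer of (8) is then zero, which proves (b).

A pending chain is incomplete, so its missing variables split (8) into independent, strictly convex blocks. If $i-i^*$ is even, then $\sigma\ge3$ and $|g|\le2$. On the longest available prefix, of length $r$, the solution is $a_l=(r+1-l)(\sigma-g)>0$. Every other block has nonnegative linear terms and vanishes. If $i-i^*$ is odd, then $\sigma\le-3$ and the two ends exchange roles. This proves (c).

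**Step 4: the relay.** Step 2 gives $A+B\le2$. Put $\rho_l=b_l-b_{l+1}+B$ and $\nu=\sum_l|\rho_l|/k_*$. Since the signal chain is incomplete, $|b_1|\le k_*(\nu+2)$. Comparing with $b=0$ gives
$$k_*\nu^2/2\le2k_*+|b_1|.$$
Thus $\nu\le4$ and $|b_1|\le6M$. Now
$$\partial_A\Psi-\partial_B\Psi=2M^2(A-B-\sigma_I)-\sum_l\rho_l .$$
This is negative if $\sigma_I\ge3$ and positive if $\sigma_I\le-3$. One of these holds because level $I$ is always open. In the first case, $A\in W$ forces $B=0$. In the second, $B\in W$ forces $A=0$.

If $W$ contains a relay variable, then $|A+B-1|\le\mathcal E/S<1$, so exactly one relay variable is positive. This proves (d). The derivative in that variable vanishes, which gives $S^2|A+B-1|=O(M^3)$. In particular,
$$B=0\qquad\text{or}\qquad|B-1|<1/S.\tag{9}$$
The derivatives in available relay variables are therefore $O(M^3)$. Those in counter variables are $O(1+\mathcal E)$. This proves (f).

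**Step 5: the signal chain.** Up to a constant, the part of $\Psi$ that depends on $b$ is
$$\frac12\sum_l(b_l-b_{l+1})^2+\frac{b_1^2}{2Y^2}+(B-1)b_1-Bb_{k_*}+\frac{\|b\|_1}S .$$
If $B=0$, setting to zero everything after the first zero coordinate strictly decreases this expression, unless it changes nothing. If $B>0$, then by (9) the same holds for everything before the last zero coordinate. This proves (e). □

## B Proof of Lemma 2

Collect the variables in a vector $\theta$ and write
$$\Psi(\theta)=\tfrac12\|V\theta-y^\circ\|^2+\langle c,\theta\rangle+\|b\|_1/S,$$
where $c\ge0$ comes from the linear terms of $\Gamma$. The rows of $V\theta-y^\circ$ are $-\sqrt{K_i}\,u_i$, the chain and relay residuals listed in Appendix A, and $b_1/Y-Y$. There are $N=M-P+I\le M$ rows, and these are the data points.

Define $v\in\mathbb R^N$ to have the entry $4M^5\sqrt{K_i}$ in the row of level $i$, the entry $-M^4(k_{ij}-l)$ in row $l$ of counter chain $(i,j)$, and the entry $M^4/S$ in the first relay row. Its other entries are zero.

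Put $y=y^\circ+v$ and $\beta=c+V^{\top}v$. Then $\beta=0$ on $b$, while $\beta=M^4$ on $A$, $B$ and every $a_{ij,l}$ with $l\ge2$. On $a_{ij,1}$,
$$\beta\ge4M^5(1-1/Q)-M^5-8M^6/K_i\ge M^4 .$$
Let $h$ range over the counter and relay variables, and consider the unconstrained objective
$$\tfrac12\|V\theta-y\|^2+\sum_h\beta_h|\theta_h|+\|b\|_1/S.\tag{10}$$
It is coercive, and it equals $\Psi$ plus a constant when all $\theta_h\ge0$. In particular, $\Psi$ attains its minimum on $W$.

At such a minimizer, the derivative of the quadratic part of (10) in an available $\theta_h$ is $\partial_h\Psi-\beta_h$. This equals $-\beta_h$ if $\theta_h>0$. Otherwise it lies in $[-\beta_h,0]$ by Lemma 1(f). The point therefore also minimizes (10) on $W$.

All minimizers of (10) on $W$ have the same residual, by strict convexity of the square. A negative $\theta_h$ would require the derivative $+\beta_h$, so none occurs. Every minimizer of (10) on $W$ thus minimizes $\Psi$.

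Take as features the columns $V_h/(S\beta_h)$, with weights $S\beta_h\theta_h$, and the unscaled columns of $b$. The entries of $V_h$ are at most $S$ in absolute value, and those of the $b$ columns are at most $1$. All features are therefore bounded by $1$, and (10) becomes $NF$. This proves (a).

Part (b) follows from the entries of $y^\circ$ and $v$, using $\sum_iK_i\le2S^2$. For (c), a constant vector $b$ cancels in every row of $V$ except the last. □

## C Proof of Lemma 3

Given the past, let $\xi$ be the advance of an unfinished sweep in one batch. Then $\Pr(\xi\ge1)=\pi$. An advance of $l$ requires $l$ specified features, so
$$\Pr(\xi\ge l)\le R^l(MR)^{-l}=M^{-l}.$$
For $0<\eta\le1$ it follows that
$$E[e^{\eta\xi}]\le1+(\eta+\eta^2)(\pi+6M^{-2})\le\exp\big((\eta+\eta^2)\pi(1+12/M)\big).$$
Let $\tau_0=\lfloor(k-L/2)/\pi\rfloor$. Since $k\le M$, we have $\pi\tau_0(1+12/M)\le k-L/4$. Markov's inequality with $\eta=L/(8k)$ gives
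$$\Pr(\tau\le\tau_0)\le\exp(-\eta L/4+\eta^2k)=\exp\big(-L^2/(64k)\big).$$

Let $\tau_1=\lceil(k+L/3)/\pi\rceil$, so that $\pi\tau_1<k+L/2$. Chernoff's bound gives
$$\Pr(\tau>\tau_1)\le\Pr\big(\mathrm{Bin}(\tau_1,\pi)<k\big)\le\exp\big(-L^2/(27k)\big).$$
Since $k\le4PL$, both probabilities are at most $T^{-7}$. A given relay feature is absent from a given window in (b) with probability at most $e^{-L/4}\le T^{-7}$. A union bound over these $O(PT)$ events completes the proof. □

## D Proof of Corollary 1

A given feature is absent from $\lceil2MR\log T\rceil$ draws with probability at most $T^{-2}$. All $M\le T$ features are therefore present with probability at least $1-1/T$. The solution is then a global minimizer, and $\min F\le J(f)\le\epsilon/M$. □

## E Proof of Corollary 2

Put $\eta=\delta/4$. For every sufficiently large integer $q$, take the instance of Theorem 1 with exponent $\eta$, $T=2^q$ and $R=1$. Call it block $q$. It has at most $q^C$ features. Place the blocks on disjoint sets of points, extend their features by zero, and multiply the features of block $q$ by $2^{-\eta q}$. To draw a feature, choose block $q$ with probability $\pi_q\propto q^{-2}$ and then choose uniformly within it.

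**Upper bound.** Let $q_1=\lfloor D^{1/(2C+4)}\rfloor$. Every feature in the blocks up to $q_1$ has probability $\Omega(D^{-1/2})$. All of them are drawn except with probability $De^{-\Omega(\sqrt D)}$.

Given $\|f\|_{\mathcal H}\le1$, restrict its least-norm representation to these blocks. The resulting weights have $\ell_1$-norm at most $\|f\|_{\mathcal H}$, and every prediction changes by at most $2^{-\eta q_1}$. So when all these features are drawn, the unpruned objective is at most $J(f)+2\cdot2^{-\eta q_1}$. It is always at most $F(0)\le1/2$. Taking expectations gives the bound for some $c>0$.

**Lower bound.** Choose $q$ with $D\le2^q<2D$, and train on the points of block $q$. Put $\kappa=2^{-\eta q}\sqrt{\pi_q}$. Multiply the labels and the function $f$ of Theorem 1 by $\kappa$, and multiply its $\lambda$ by $\kappa2^{-\eta q}$. After rescaling the weights, the objective is multiplied by $\kappa^2$ and the supports are unchanged.

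For the combined kernel, $\|\kappa f\|_{\mathcal H}\le1$ and
$$J(\kappa f)\le\frac{\kappa^2\epsilon}{M\sqrt{\pi_q}}=o(\kappa^2\epsilon),$$
since $M\ge(q\log2)^2$. Draws from other blocks vanish on the training set and do not change the objective. At most $D\le2^q$ draws come from block $q$, and they are independent and uniform. Theorem 1 therefore gives
$$E[F(w^D)]-J(\kappa f)\ge\frac{\kappa^2\epsilon}2=\Omega\big(q^{-2}\,2^{-(1+3\eta)q}\big),$$
which exceeds $D^{-1-\delta}$ for large $D$. □
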